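# THE EXACT WORST-CASE BIAS OF SUBSET REGRESSION: A HYPERGEOMETRIC BOUND ON EXCESS RISK

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subset regression fits a ridge regression to features drawn uniformly without replacement, and ENSURE averages several such fits. We bound the excess risk of both procedures for every design, subset size, penalty and ensemble size. Among designs with bounded column norms and a lower bound on the smallest eigenvalue, we determine the largest possible squared bias exactly. It is a hypergeometric expectation, attained by a repeated orthogonal basis. For general designs, the bound is the risk of the full ridge regression plus an explicit remainder that vanishes when all features are drawn. It removes the factor $\log n$ from the subset size required by Zhu, Liang and Ruppert (2023), at the price of a logarithm of the shrinkage factor that cannot be avoided. The main tool is a new comparison, in the semidefinite order, between a matrix sum sampled without replacement and a hypergeometric variable.

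**Key words and phrases:** Excess risk, feature subset, Hahn polynomials, hypergeometric distribution, ridge regression, sampling without replacement.

## 1. Introduction

When the number $p$ of features far exceeds the sample size $n$, a cheap way to predict is to keep $p_s$ features chosen at random and fit a ridge regression to them. Zhu, Liang and Ruppert (2023), hereafter ZLR, call this subset regression, and call the average of $T$ independent fits ENSURE. The basic theoretical question is how much accuracy the sampling can cost.

Let $a$ be the largest squared column norm of the design $\mathbf X$, and let $d_n>0$ be the smallest eigenvalue of $p^{-1}\mathbf X\mathbf X^\top$. The main theorem of ZLR, their Theorem 2, assumes that
$$p_s>\Big(\log\frac n\rho\Big)\frac{\kappa/3+a/d_n}{\kappa^2/2}. \tag{1.1}$$
It asserts that, with probability at least $1-\rho$, the risk is at most $(1-\kappa)^{-2}$ times a bound on the risk of the full ridge regression. Because $a/d_n\ge n$, the condition excludes the subset sizes $p_s=cn$ that ZLR recommend in practice.

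We replace this sufficient condition by an exact answer. If $pd_n/a\ge r$ for an integer $r$, the squared bias of subset regression is at most
$$\mathrm E\Big(\frac{\lambda}{\lambda+aN_r}\Big)^2\,\|\boldsymbol\mu\|^2 .$$
Here $\lambda$ is the penalty, $\boldsymbol\mu$ is the mean response, and $N_r$ counts how many of $r$ given features fall in the subset. This holds for every $p_s$ and is attained. We also obtain the exact worst case for every ensemble size, and a version for arbitrary designs in terms of ridge leverage scores. Finally, we show that the inequality stated by ZLR needs an additional term when the eigenvalues are unequal, and our bound supplies that term.

Earlier finite-sample guarantees mostly pass through a spectral approximation of the Gram matrix. Examples are Bach (2013) for the Nyström method, Paul and Drineas (2016) for feature selection, and Avron et al. (2017) for random features. The last is the closest to our problem, and we compare with it in Remark 2. Niu et al. (2025) approximate the expected inverse of a sampled Gram matrix, conditionally on a likely event and with logarithmic oversampling. Liu and Schäfer (2026) bound the order of the bias of sketched ridge solutions. LeJeune, Javadi and Baraniuk (2020) and Patil and LeJeune (2024) give asymptotic risk formulas for ensembles. In the limit $\lambda\to0$, the bound $(1-d_n/a)^{p_s}\|\boldsymbol\mu\|^2$ on the squared bias follows from the randomized Kaczmarz argument of Strohmer and Vershynin (2009). We know of no earlier result that identifies the worst case for a positive penalty.

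On the probabilistic side, Gross and Nesme (2010) extend to matrices the reduction of Hoeffding (1963) to sampling with replacement. This makes the trace bounds of Tropp (2012) available; see Cheng and Barber (2026) for exchangeable matrices. Haikin, Zamir and Gavish (2018) give sharp lower bounds on low trace moments of random subframes. A trace bound costs a factor $n$ when applied to a single direction $\boldsymbol\mu$, so we work in the semidefinite order. Our proof regards a random matrix as a deterministic operator on a graded function space, a viewpoint also used by Bandeira et al. (2026). It draws on the classical links between Hahn polynomials, birth–death chains and the symmetric group (Karlin and McGregor (1961); Dunkl (1978)).

Section 2 gives the setting and the comparison theorem. Section 3 bounds the risk of one fit, and Section 4 that of the ensemble. Section 5 examines two designs, and Section 6 lists open questions. All theorems are proved in the Appendices.

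**Notation.** The $k$th column of $\mathbf X$ is $\boldsymbol x^{(k)}$. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

## 2. Subset Regression Using Feature Sampling

### 2.1. Problem setting

We observe $\boldsymbol y=\boldsymbol\mu+\boldsymbol\epsilon$, where $\boldsymbol\mu=\mathbf X\boldsymbol\beta$ and $\mathbf X\in\mathbb R^{n\times p}$ is fixed and nonzero. The errors have mean zero and covariance $\sigma^2\mathbf I$. Put $\mathbf K=\mathbf X\mathbf X^\top$, and let $d_1\ge\dots\ge d_n\ge0$ be the eigenvalues of $\mathbf K/p$. The excess risk of a prediction is $\mathcal R(\widehat{\boldsymbol\mu})=\mathrm E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2$, where the expectation covers both the errors and the sampling.

### 2.2. Feature sampling

Let $S$ be a uniformly random subset of $\{1,\dots,p\}$ of size $p_s\geq 1$, independent of $\boldsymbol\epsilon$, and put $f_s=p_s/p$. For an integer $0\le r\le p$, let $N_r=|S\cap\{1,\dots,r\}|$. This variable is hypergeometric, with mean $f_sr$.

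**Theorem 1.** *Let $\mathbf A_1,\dots,\mathbf A_p$ and $\mathbf C$ be symmetric matrices with $\mathbf 0\preceq\mathbf A_k\preceq\mathbf I$, $\mathbf C\succeq\mathbf 0$ and $\mathbf C+\sum_{k=1}^p\mathbf A_k\succeq r\mathbf I$. Then, for all $t\ge0$,*
$$\mathrm E\exp\Big\{-t\Big(\mathbf C+\sum_{k\in S}\mathbf A_k\Big)\Big\}\preceq \mathrm E\big(e^{-tN_r}\big)\,\mathbf I. \tag{2.1}$$

Equality holds when $\mathbf C=\mathbf 0$ and the $\mathbf A_k$ are commuting projections that sum to $r\mathbf I$. For commuting matrices, (2.1) follows from convexity. The content of the theorem is that noncommuting matrices can do no worse, in any direction.

Our applications have $\mathbf C=\mathbf 0$. Integrating (2.1) against $t^{l-1}e^{-st}\,dt$ then gives
$$\mathrm E\Big(s\mathbf I+\sum_{k\in S}\mathbf A_k\Big)^{-l}\preceq \mathrm E(s+N_r)^{-l}\,\mathbf I,\qquad s>0,\quad l=1,2. \tag{2.2}$$

### 2.3. Prediction on the feature subset

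Fix $\lambda>0$, and put
$$\mathbf K_S=\sum_{k\in S}\boldsymbol x^{(k)}\boldsymbol x^{(k)\top},\qquad \mathbf B_S=\lambda(\mathbf K_S+\lambda\mathbf I)^{-1},\qquad \mathbf H_S=\mathbf I-\mathbf B_S .$$
The subset regression prediction is $\widehat{\boldsymbol\mu}_s=\mathbf H_S\boldsymbol y$, and
$$\mathcal R(\widehat{\boldsymbol\mu}_s)=\mathrm E\|\mathbf B_S\boldsymbol\mu\|^2+\sigma^2\,\mathrm E\operatorname{tr}\mathbf H_S^2. \tag{2.3}$$
We call the first term the squared bias.

Since $\mathrm E\mathbf K_S=f_s\mathbf K$, the benchmark is the full ridge regression with penalty $\lambda/f_s$. It is $\widehat{\boldsymbol\mu}_R=\mathbf H\boldsymbol y$, where $\mathbf B=\lambda(f_s\mathbf K+\lambda\mathbf I)^{-1}$ and $\mathbf H=\mathbf I-\mathbf B$. Its risk is $\mathcal R(\widehat{\boldsymbol\mu}_R)=\|\mathbf B\boldsymbol\mu\|^2+\sigma^2\operatorname{tr}\mathbf H^2$. The eigenvalues of $\mathbf B$ are the shrinkage factors $b_i=\lambda/(p_sd_i+\lambda)$, and $b_1\le\dots\le b_n$.

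ZLR rescale the sampled columns in their proof, which amounts to the same matching of penalties. In our notation, their bound reads
$$(1-\kappa)^{-2}\big(\|\mathbf B\boldsymbol\mu\|^2+\sigma^2\operatorname{tr}\mathbf H\big). \tag{2.4}$$

## 3. A Sharp Upper Bound on Excess Risk

For $a>0$ and an integer $r\ge1$, let $\mathcal X(a,r)$ be the class of designs with $\max_k\|\boldsymbol x^{(k)}\|^2\le a$ and $pd_n\ge ra$. The class is nonempty exactly when $nr\le p$. It then contains the *repeated basis*, whose columns are $r$ copies of each of $\sqrt a\,\boldsymbol e_1,\dots,\sqrt a\,\boldsymbol e_n$, together with $p-nr$ zero vectors.

For an arbitrary design, define
$$\nu=p\max_k\boldsymbol x^{(k)\top}(\mathbf K+f_s^{-1}\lambda\mathbf I)^{-1}\boldsymbol x^{(k)},\qquad \omega=\frac{\nu+b_n-b_1}{1-b_1},\qquad \delta=\frac{(1-f_s)\nu}{p_s}.$$
The quantity $\nu$ is the analogue of the maximal marginal degrees of freedom of Bach (2013). We have $\nu\ge\operatorname{tr}\mathbf H\ge1-b_1$, and $\nu\le(1-b_n)a/d_n$ when $d_n>0$. Hence
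$$1\le\omega\le a/d_n. \tag{3.1}$$
Put $r_0=\max(1,\lfloor p/\omega\rfloor)$ and $h=f_sr_0$, so that $h\ge p_s/(2\omega)$. Finally, let
$$\varphi=\Big\{b_1+(1-b_1)\frac{N_{r_0}}h\Big\}^{-1},\qquad \Delta_l=\mathrm E\varphi^l-1,\qquad \Gamma=\min\{\delta\operatorname{tr}\mathbf H,\ \operatorname{tr}(\mathbf B\mathbf H)\}.$$

**Theorem 2.** *Let $\lambda>0$ and $1\le p_s\le p$.*

*(i) For every $\mathbf X\in\mathcal X(a,r)$,*
$$\mathcal R(\widehat{\boldsymbol\mu}_s)\le \mathrm E\Big(\frac{\lambda}{\lambda+aN_r}\Big)^2\|\boldsymbol\mu\|^2+\sigma^2\operatorname{tr}\mathbf H. \tag{3.2}$$

*(ii) For every design,*
$$\mathcal R(\widehat{\boldsymbol\mu}_s)\le\mathcal R(\widehat{\boldsymbol\mu}_R)+\Big\{b_n\Delta_2+\frac{b_n-b_1}4\Delta_1\Big\}\boldsymbol\mu^\top\mathbf B\boldsymbol\mu+\sigma^2\Gamma. \tag{3.3}$$

*(iii) For the repeated basis and every $\boldsymbol\mu$, the terms free of $\sigma$ in each bound add up to the squared bias exactly. In particular,*
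$$\max_{\mathbf X\in\mathcal X(a,r)}\ \max_{\|\boldsymbol\mu\|=1}\mathrm E\|\mathbf B_S\boldsymbol\mu\|^2=\sum_j\frac{\binom rj\binom{p-r}{p_s-j}}{\binom p{p_s}}\Big(\frac\lambda{\lambda+aj}\Big)^2 .$$

Part (ii) needs no rank condition, and its remainder vanishes at $p_s=p$. In both bounds the noise contributes at most $\sigma^2\operatorname{tr}\mathbf H$, without the inflation factor in (2.4). The next result converts the comparison into subset sizes, both in expectation and with high probability.

**Corollary 1.** *There is an absolute constant $C$ such that the following hold for all $\kappa,\rho\in(0,1)$.*

*(i) If $p_s\ge C\omega\{\kappa^{-1}+\log(1/b_1)\}$, then*
$$\mathcal R(\widehat{\boldsymbol\mu}_s)\le\mathcal R(\widehat{\boldsymbol\mu}_R)+\kappa\,(b_n\boldsymbol\mu^\top\mathbf B\boldsymbol\mu+\sigma^2\operatorname{tr}\mathbf H).$$

*(ii) If $p_s\ge C\omega\{\kappa^{-2}\log(2/\rho)+\log\min(1/b_1,\,1+\operatorname{tr}\mathbf H)\}$, then with probability at least $1-\rho$,*
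$$\mathrm E\big(\|\widehat{\boldsymbol\mu}_s-\boldsymbol\mu\|^2\mid S\big)\le\big\{\|\mathbf B\boldsymbol\mu\|+\kappa(b_n\boldsymbol\mu^\top\mathbf B\boldsymbol\mu)^{1/2}\big\}^2+(1+\kappa)\sigma^2\operatorname{tr}\mathbf H .$$

**Remark 1.** By (3.1), the condition in Corollary 1(ii) is implied by (1.1), up to the constant, for $n\geq 2$. ZLR discuss the case of nearly equal $d_i$ with $a/d_n=O(n)$. For equal $d_i$, our bound is at most (2.4). If $b_1$ also stays away from zero, as it does for the optimal ridge penalty at a fixed signal-to-noise ratio, then $p_s=O(n)$ suffices. For unequal $d_i$, the bound (2.4) is false in general; see Section 5.2.

**Remark 2.** When $b_1\le1/2$, Avron et al. (2017) use on the order of $\nu\kappa^{-2}\log(\operatorname{tr}\mathbf H/\rho)$ independent draws. They bound the risk by $(1-\kappa)^{-1}(\boldsymbol\mu^\top\mathbf B\boldsymbol\mu+\sigma^2\operatorname{tr}\mathbf H)$ plus a term proportional to the rank of $\mathbf K_S$. In that range $\omega\le4\nu$. Corollary 1(ii) therefore separates the dimensional logarithm from $\kappa^{-2}$ and caps it at $\log(1/b_1)$. It also has the true ridge bias $\|\mathbf B\boldsymbol\mu\|^2$ as its leading term.

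## 4. Subset-Ensemble Prediction

Let $S_1,\dots,S_T$ be independent copies of $S$, and let $\widehat{\boldsymbol\mu}^{\rm ensure}=T^{-1}\sum_{t=1}^T\mathbf H_{S_t}\boldsymbol y$. ZLR express the gain from averaging through variances that they do not evaluate. Theorem 1 gives the exact worst case for each $T$.

**Theorem 3.** *Put $\psi=\lambda/(\lambda+aN_r)$ and $\Delta_{2,T}=(\mathrm E\varphi)^2+T^{-1}\operatorname{Var}\varphi-1$. For every $\mathbf X\in\mathcal X(a,r)$,*
$$\mathcal R(\widehat{\boldsymbol\mu}^{\rm ensure})\le\Big\{(\mathrm E\psi)^2+\frac{\operatorname{Var}\psi}T\Big\}\|\boldsymbol\mu\|^2+\sigma^2\Big(\operatorname{tr}\mathbf H^2+\frac\Gamma T\Big). \tag{4.1}$$
*For every design,*
$$\mathcal R(\widehat{\boldsymbol\mu}^{\rm ensure})\le\mathcal R(\widehat{\boldsymbol\mu}_R)+\Big\{b_n\Delta_{2,T}+\frac{b_n-b_1}4\Delta_1\Big\}\boldsymbol\mu^\top\mathbf B\boldsymbol\mu+\frac{\sigma^2\Gamma}T. \tag{4.2}$$
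*For the repeated basis and every $\boldsymbol\mu$, the terms free of $\sigma$ in each bound add up to the squared bias exactly.*

Thus one design is least favorable for all $p_s$, $\lambda$ and $T$ at once. Averaging removes the part $\operatorname{Var}\psi$ of the worst-case squared bias at rate $1/T$, and leaves the part $(\mathrm E\psi)^2$ unchanged.

## 5. Two Examples

### 5.1. The repeated basis

Take $p=nr$, so that $\omega=n$ and all $b_i$ equal some $b$. The squared bias is then exactly $1+\Delta_2$ times that of the full ridge regression. Let $n,r\to\infty$ with $h=p_s/n$ and $b$ fixed, so that $N_r$ becomes Poisson with mean $h$. The event $N_r=0$ gives $\Delta_2\ge e^{-h}b^{-2}-1$. With $x=1/\varphi$, the Cauchy–Schwarz inequality gives
$$\frac{\Delta_2}2\ge\Delta_1=\mathrm E\frac{(x-1)^2}x\ge\frac{\{\mathrm E(x-1)^2\}^2}{\mathrm E\{x(x-1)^2\}}=\frac{(1-b)^2}{h+1-b}.$$
Hence, for $b\le1/2$, both terms in the condition of Corollary 1(i) are necessary up to constants.

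For a numerical illustration, take $n=50$ and $p=10{,}000$, as in the simulations of ZLR, with $r=200$, $b=1/4$ and $p_s=200$. The Laplace transform of $N_r$ is at most that of a Poisson variable with mean four. Evaluating the Poisson expectations shows that no design in $\mathcal X(a,r)$ inflates the squared bias by more than $1.75$ for one fit, or $1.44$ for ten. In comparison, (1.1) with $\rho=0.05$ requires more than $2{,}700$ features for a factor of four.

### 5.2. A design with one dominant direction

The remainder in (3.3) involves $b_n\boldsymbol\mu^\top\mathbf B\boldsymbol\mu$, which can be much larger than $\|\mathbf B\boldsymbol\mu\|^2$. This is unavoidable.

**Proposition 1.** *Fix $\kappa,\rho\in(0,1)$. There is a sequence of problems satisfying (1.1) for which $\|\mathbf B_S\boldsymbol\mu\|/\|\mathbf B\boldsymbol\mu\|\to\infty$ in probability and, with probability tending to one,*
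$$\|\mathbf B_S\boldsymbol\mu\|^2\ge\|\mathbf B\boldsymbol\mu\|^2+\frac{\omega}{128\,p_s}\,b_n\boldsymbol\mu^\top\mathbf B\boldsymbol\mu .$$

In particular, (2.4) fails for small $\sigma$. The source of the problem is display (A.3) of ZLR, which treats a nonorthogonal similarity transformation as if it preserved the operator norm.

## 6. Conclusion

The largest squared bias that uniform feature sampling can cause is determined by a single hypergeometric variable, for one fit and for any ensemble. Three questions remain. Our noise terms are upper bounds, and we have not maximized the sum of bias and variance exactly. We treat $\lambda$ as fixed, whereas in practice it is chosen by cross-validation. Lastly, like the theorem of ZLR, our results concern the risk at the observed inputs, and the worst case at new inputs is open.

# Appendices

## A. Proof of the Comparison Theorem

Write $m=p_s$. The case $\min(m,r)=0$ of (2.1) is trivial.

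Suppose that $m+r>p$. Put $\mathbf A_k'=\mathbf I-\mathbf A_k$ and $\mathbf C'=\mathbf C+\sum_k\mathbf A_k-r\mathbf I$. These matrices satisfy the hypotheses with $p-r$ in place of $r$, and
$$\mathbf C'+\sum_{k\notin S}\mathbf A'_k=\mathbf C+\sum_{k\in S}\mathbf A_k-(m+r-p)\mathbf I .$$
Likewise, $|S^c\cap\{r+1,\dots,p\}|=N_r-(m+r-p)$. So the claim for $(m,r)$ follows from the claim for $(p-m,p-r)$.

We may therefore assume that $m+r\le p$ and $J:=\min(m,r)\ge1$. Then $J\le m_*:=\min(m,p-m)$. Define
$$\alpha_j^+=\frac{(p-2j)(p-j+1)}{p-2j+1},\quad \alpha_j^-=\frac{j(p-2j+2)}{p-2j+1},\quad g_j=\frac{m-j}{p-2j},\quad\tau_j=\frac{r-j}{p-2j}.$$
Direct substitution shows that, for $0\le j<p/2$,
$$\alpha_j^+g_j+\alpha_j^-(1-g_{j-1})=m,\qquad\alpha_j^+\tau_j+\alpha_j^-(1-\tau_{j-1})=r. \tag{A.1}$$
For $0\le j<J$, we have $g_j,\tau_j\in(0,1)$ and $g_j+\tau_j\le1$.

### A.1. Three lemmas

Let $L$ be the space of real functions of $S$, with inner product $\mathrm E(uv)$. Let $I_k$ denote multiplication by the indicator of $k\in S$. We use two standard facts about the symmetric group, namely Young's rule and the branching rule (Sagan (2001), Chapter 2).

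First, the functions on the $l$-subsets of a $q$-set decompose into one copy of each representation $[q-j,j]$, for $0\le j\le\min(l,q-l)$. These representations are absolutely irreducible and inequivalent, with dimensions $\binom qj-\binom q{j-1}$. Thus $L=V_0\oplus\dots\oplus V_{m_*}$ orthogonally, where $V_j\cong[p-j,j]$ and $V_0$ consists of the constants.

Second, under the permutations that fix $k$, we have $V_j=V_{jk}^+\oplus V_{jk}^-$, with $V_{jk}^+\cong[p-1-j,j]$ and $V_{jk}^-\cong[p-j,j-1]$. The first summand is zero if $2j=p$, and the second is zero if $j=0$.

We write $u_j$ and $u_{jk}^\pm$ for the corresponding components of $u\in L$, and set $V_{m_*+1}=\{0\}$.

**Lemma A.1.** *Each space $E_{jk}=V_{jk}^+\oplus V_{j+1,k}^-$ is invariant under $I_k$. For $j<m_*$, its two summands can be identified isometrically so that $I_k$ acts on it as*
$$\begin{pmatrix}g_j&-\sqrt{g_j(1-g_j)}\\-\sqrt{g_j(1-g_j)}&1-g_j\end{pmatrix}. \tag{A.2}$$
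*Moreover,*
$$\sum_k\|u_{jk}^\pm\|^2=\alpha_j^\pm\|u_j\|^2\quad(j\le m_*),\qquad\sum_k\langle u_{jk}^+,u_{j+1,k}^-\rangle=0\quad(j<m_*). \tag{A.3}$$

**Proof.** The sum over $k$ of the projections onto $V_{jk}^\pm$ commutes with all permutations, so it is a scalar on $V_j$. Taking traces, this scalar is $p\dim V_{jk}^\pm/\dim V_j=\alpha_j^\pm$. This proves the first part of (A.3).

The operator $I_k$ commutes with the permutations that fix $k$, and the $E_{jk}$ are the isotypic components for that group. Hence they are invariant. The range and kernel of $I_k$ are the functions on the $(m-1)$-subsets and on the $m$-subsets of a $(p-1)$-set. For $j<m_*$, each contains $[p-1-j,j]$ exactly once. By Schur's lemma, $I_k$ acts on $E_{jk}$ as a $2\times2$ orthogonal projection of rank one.

After choosing the sign of the identification, this projection has the form (A.2), with some number $\tilde g_j$ in place of $g_j$. By symmetry, $\tilde g_j$ does not depend on $k$. Compressing the identity $\sum_kI_k=m$ to $V_j$ gives $\alpha_j^+\tilde g_j+\alpha_j^-(1-\tilde g_{j-1})=m$. Since $\alpha_0^-=0$, induction and (A.1) yield $\tilde g_j=g_j\in(0,1)$. Finally, $\sum_k\langle u_j,I_ku_{j+1}\rangle=m\langle u_j,u_{j+1}\rangle=0$ gives the second part of (A.3). ∎

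Consider the birth–death chain on $\{0,\dots,J\}$ with generator
$$(GU)_j=q_j^+(U_{j+1}-U_j)+q_j^-(U_{j-1}-U_j).$$
Its rates are $q_j^+=\alpha_j^+g_j\tau_j$ for $j<J$ and $q_j^-=\alpha_j^-(1-g_{j-1})(1-\tau_{j-1})$ for $j\ge1$, with $q_J^+=q_0^-=0$.

**Lemma A.2.** *Let $P_j(t)$ be the probability that the chain started at $j$ is at zero at time $t$. Then $P_j(t)$ is nonincreasing in $j$, and $P_0(t)=\mathrm Ee^{-tN_r}$.*

**Proof.** Two copies of the chain, run independently until they meet and together afterwards, cannot cross. This gives the monotonicity.

Explicitly, the rates are
$$q_j^+=\frac{(m-j)(r-j)(p-j+1)}{(p-2j)(p-2j+1)},\qquad q_j^-=\frac{j(p-m-j+1)(p-r-j+1)}{(p-2j+1)(p-2j+2)}.$$
Put $J'=\max(m,r)$, and let $Q_j(x)=Q_j(x;-J'-1,J'-p-1,J)$ be the Hahn polynomials (Koekoek, Lesky and Swarttouw (2010), Section 9.5). They are orthogonal for the law of $N_r$, with $Q_0=1$. For $x,j\in\{0,\dots,J\}$, their three-term recurrence is
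$$-xQ_j(x)=q_j^+Q_{j+1}(x)-(q_j^++q_j^-)Q_j(x)+q_j^-Q_{j-1}(x).$$
When $2J=p$, the case $j=J$ follows by continuity in the parameters. Hence the vector with entries $\mathrm E\{e^{-tN_r}Q_j(N_r)\}$ solves $P'=GP$ with initial value $(1,0,\dots,0)$. It therefore equals $P(t)$. ∎

From now on, $u$ is an $\mathbb R^n$-valued function of $S$, and the decompositions above are applied to each coordinate. Constant matrices commute with these decompositions. Let $\mathcal A=\mathbf C+\sum_k\mathbf A_kI_k$. The next lemma is the key step.

**Lemma A.3.** *Let $(U_j)_{j=0}^J$ and $(W_j)_{j=0}^J$ be positive and nonincreasing. Put $D_j=W_j/U_j$ for $j\le J$, $D_j=D_J$ for $j>J$, and $Du=\sum_jD_ju_j$. Then*
$$2\langle Du,\mathcal Au\rangle\ge-\sum_{j=0}^J\big\{W_j(GU)_j+U_j(GW)_j\big\}\frac{\|u_j\|^2}{U_j^2}.$$

**Proof.** Put $w_j=U_jW_j$ and $c_j=(U_jW_{j+1}+U_{j+1}W_j)/2$. Then $w_{j+1}\le c_j\le w_j$.

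*Step 1: multipliers.* Set $\theta_J=0$. For $j=J-1,\dots,0$, define $\zeta_j$ and then $\theta_j$ by
$$(1-\tau_j)\zeta_j=c_j-w_{j+1}+\frac{\theta_{j+1}w_{j+1}}{1-g_j},\qquad\tau_j\zeta_j=c_j-w_j+\frac{\theta_jw_j}{g_j}. \tag{A.4}$$
We claim that
$$0\le\tau_j(1-\tau_j)\zeta_j\le c_j,\qquad0\le\theta_j\le1. \tag{A.5}$$
Suppose that $\theta_{j+1}\in[0,1]$. The first equation in (A.4), together with $\tau_j\le1-g_j$, gives
$$0\le(1-\tau_j)\zeta_j\le c_j+\frac{g_jw_{j+1}}{1-g_j}\le\frac{c_j}{1-g_j}\le\frac{c_j}{\tau_j}.$$
The second equation then gives
$$0\le\theta_jw_j=g_j(w_j-c_j+\tau_j\zeta_j)\le g_j\Big(w_j+\frac{\tau_jc_j}{1-\tau_j}\Big)\le\frac{g_jw_j}{1-\tau_j}\le w_j .$$
So (A.5) holds by downward induction.

*Step 2: one feature.* Write $|v|_k^2=\langle v,\mathbf A_kv\rangle$, so that $0\le|v|_k^2\le\|v\|^2$. By Lemma A.1, $\langle Du,\mathbf A_kI_ku\rangle$ is a sum of contributions $F_{jk}$ from the spaces $E_{jk}$. For $j\ge J$, the operator $D$ is a positive scalar on $E_{jk}$, and so $F_{jk}\ge0$.

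For $j<J$, put $\xi=\sqrt{g_j}\,u_{jk}^+/U_j$ and $\xi'=\sqrt{1-g_j}\,u_{j+1,k}^-/U_{j+1}$. By (A.2),
$$F_{jk}=w_j|\xi|_k^2+w_{j+1}|\xi'|_k^2-2c_j\langle\xi,\mathbf A_k\xi'\rangle .$$
Using (A.4) and then (A.5), we obtain
$$\begin{aligned}&F_{jk}-D_j\theta_j|u_{jk}^+|_k^2-D_{j+1}\theta_{j+1}|u_{j+1,k}^-|_k^2\\
&\quad=c_j|\xi-\xi'|_k^2-\zeta_j\big\{\tau_j|\xi|_k^2+(1-\tau_j)|\xi'|_k^2\big\}\\
&\quad=\big\{c_j-\tau_j(1-\tau_j)\zeta_j\big\}|\xi-\xi'|_k^2-\zeta_j|\tau_j\xi+(1-\tau_j)\xi'|_k^2\\
&\quad\ge-\zeta_j\|\tau_j\xi+(1-\tau_j)\xi'\|^2 .\end{aligned}\tag{A.6}$$
The last expression no longer involves $\mathbf A_k$.

*Step 3: summation.* Put $s_j=\|u_j\|^2/U_j^2$. By (A.3), the last line of (A.6) sums over $k$ to
$$-\zeta_j\{\tau_jq_j^+s_j+(1-\tau_j)q_{j+1}^-s_{j+1}\}.$$
We also have $|u_{jk}^+|_k^2+|u_{jk}^-|_k^2=|u_j|_k^2$. Since $0\le\theta_j\le1$, the hypotheses of Theorem 1 give $\mathbf C+\theta_j\sum_k\mathbf A_k\succeq r\theta_j\mathbf I$. Summing (A.6) over $j$ and $k$ and adding $\langle Du,\mathbf Cu\rangle$, we find that
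$$\langle Du,\mathcal Au\rangle\ge\sum_{j=0}^Js_j\big\{r\theta_jw_j-q_j^+\tau_j\zeta_j-q_j^-(1-\tau_{j-1})\zeta_{j-1}\big\},$$
where terms with a zero rate are omitted.

Now substitute (A.4). The multiples of $\theta_jw_j$ cancel, by (A.1) if $j<J$ and because $\theta_J=0$ if $j=J$. What remains in the braces is
$$-q_j^+(c_j-w_j)-q_j^-(c_{j-1}-w_j)=-\tfrac12\{W_j(GU)_j+U_j(GW)_j\}.\qquad∎$$

### A.2. Proof of Theorem 1

Fix $t_0>0$, $\eta>0$ and $\boldsymbol v\in\mathbb R^n$. For $0\le t\le t_0$, let
$$u(t)=e^{-t\mathcal A}\boldsymbol v,\qquad U_j(t)=P_j(t)+\eta,\qquad W_j(t)=U_j(t_0-t),$$
and define $D(t)$ as in Lemma A.3, which applies by Lemma A.2. Since $U'=GU$ and $W'=-GW$, that lemma states that $2\langle Du,\mathcal Au\rangle\ge\sum_{j\le J}D_j'\|u_j\|^2$. Moreover, $D_J'\le0$, because $(GU)_J$ and $(GW)_J$ are nonnegative. Therefore
$$\frac d{dt}\langle Du,u\rangle=\sum_jD_j'\|u_j\|^2-2\langle Du,\mathcal Au\rangle\le D_J'\sum_{j>J}\|u_j\|^2\le0 .$$
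The function $u(0)=\boldsymbol v$ is constant, so $D_0(t_0)\|u_0(t_0)\|^2\le D_0(0)\|\boldsymbol v\|^2$. Equivalently,
$$\|u_0(t_0)\|\le\frac{P_0(t_0)+\eta}{1+\eta}\,\|\boldsymbol v\| .$$
Here $u_0(t_0)=\mathrm E\exp\{-t_0(\mathbf C+\sum_{k\in S}\mathbf A_k)\}\boldsymbol v$, and $P_0(t_0)=\mathrm Ee^{-t_0N_r}$. Letting $\eta\to0$ proves (2.1). ∎

## B. Proofs of Theorems 2 and 3

Since $\operatorname{tr}\mathbf H^2+\Gamma\le\operatorname{tr}\mathbf H$, Theorem 2 follows from the case $T=1$ of Theorem 3. Let $\bar{\mathbf B}$ and $\bar{\mathbf H}$ be the averages of the $\mathbf B_{S_t}$ and the $\mathbf H_{S_t}$. As in (2.3), the risk is $\mathrm E\|\bar{\mathbf B}\boldsymbol\mu\|^2+\sigma^2\mathrm E\operatorname{tr}\bar{\mathbf H}^2$.

*The bias in (4.1).* Apply (2.2) with $\mathbf A_k=\boldsymbol x^{(k)}\boldsymbol x^{(k)\top}/a$ and $s=\lambda/a$. This gives $\mathbf 0\preceq\mathrm E\mathbf B_S^l\preceq(\mathrm E\psi^l)\mathbf I$ for $l=1,2$. Hence
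$$\mathrm E\bar{\mathbf B}^2=(1-T^{-1})(\mathrm E\mathbf B_S)^2+T^{-1}\mathrm E\mathbf B_S^2\preceq\{(\mathrm E\psi)^2+T^{-1}\operatorname{Var}\psi\}\mathbf I. \tag{B.1}$$

*The bias in (4.2).* Put $\boldsymbol z_k=(\mathbf K+f_s^{-1}\lambda\mathbf I)^{-1/2}\boldsymbol x^{(k)}$. Then $\sum_k\boldsymbol z_k\boldsymbol z_k^\top=\mathbf H$ and $\|\boldsymbol z_k\|^2\le\nu/p$. Define
$$\mathbf Z_S=\mathbf B+f_s^{-1}\sum_{k\in S}\boldsymbol z_k\boldsymbol z_k^\top,\qquad\mathbf A_k=\frac{r_0}{1-b_1}\Big(\boldsymbol z_k\boldsymbol z_k^\top+\frac{\mathbf B-b_1\mathbf I}p\Big). \tag{B.2}$$
Then $\mathrm E\mathbf Z_S=\mathbf I$, and
$$\mathbf B_S=\mathbf B^{1/2}\mathbf Z_S^{-1}\mathbf B^{1/2},\qquad\mathbf Z_S=b_1\mathbf I+\frac{1-b_1}h\sum_{k\in S}\mathbf A_k .$$
The $\mathbf A_k$ are positive semidefinite and sum to $r_0\mathbf I$. They satisfy $\mathbf A_k\preceq\mathbf I$: this follows from the sum if $r_0=1$, and from $\|\mathbf A_k\|\le r_0\omega/p$ otherwise. By (2.2) and the inequality $\mathbf Z_S^{-1}\succeq2\mathbf I-\mathbf Z_S$,
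$$\mathbf I\preceq\mathrm E\mathbf Z_S^{-1}\preceq(1+\Delta_1)\mathbf I,\qquad\mathrm E\mathbf Z_S^{-2}\preceq(1+\Delta_2)\mathbf I. \tag{B.3}$$

Let $\mathbf Q=T^{-1}\sum_t\mathbf Z_{S_t}^{-1}$, $\mathbf F=\mathrm E\mathbf Q-\mathbf I$ and $\mathbf B'=b_n\mathbf I-\mathbf B$. As in (B.1), $\mathrm E\mathbf Q^2\preceq(1+\Delta_{2,T})\mathbf I$. Since $(\mathbf Q-\mathbf I)\mathbf B(\mathbf Q-\mathbf I)\preceq b_n(\mathbf Q-\mathbf I)^2$, we have
$$\begin{aligned}\mathrm E(\mathbf Q\mathbf B\mathbf Q)&\preceq\mathbf B+\mathbf F\mathbf B+\mathbf B\mathbf F+b_n(\mathrm E\mathbf Q^2-\mathbf I-2\mathbf F)\\&\preceq\mathbf B+b_n\Delta_{2,T}\mathbf I-(\mathbf F\mathbf B'+\mathbf B'\mathbf F).\end{aligned}$$
For $\mathbf 0\preceq\mathbf P_1,\mathbf P_2\preceq\mathbf I$, expanding $(\mathbf P_1+\mathbf P_2-\mathbf I/2)^2\succeq\mathbf 0$ gives the familiar bound $\mathbf P_1\mathbf P_2+\mathbf P_2\mathbf P_1\succeq-\mathbf I/4$. After scaling, $-(\mathbf F\mathbf B'+\mathbf B'\mathbf F)\preceq(b_n-b_1)\Delta_1\mathbf I/4$. The squared bias is the quadratic form of $\mathrm E(\mathbf Q\mathbf B\mathbf Q)$ at $\mathbf B^{1/2}\boldsymbol\mu$, so the bias terms of (4.2) follow.

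*The noise.* By (B.3), $\mathrm E\mathbf H_S\preceq\mathbf H$, and hence $\operatorname{tr}(\mathrm E\mathbf H_S)^2\le\operatorname{tr}\mathbf H^2$. Together with $\mathbf H_S^2\preceq\mathbf H_S$, this gives
$$\mathrm E\operatorname{tr}\bar{\mathbf H}^2\le(1-T^{-1})\operatorname{tr}\mathbf H^2+T^{-1}\operatorname{tr}\mathbf H=\operatorname{tr}\mathbf H^2+T^{-1}\operatorname{tr}(\mathbf B\mathbf H).$$

For the other term in $\Gamma$, note that $\mathbf B_S^{-1}\succeq\mathbf I$ and $\mathrm E\mathbf B_S^{-1}=\mathbf B^{-1}$. Thus
$$\mathrm E(\mathbf B_S-\mathbf B)^2\preceq\mathrm E\{(\mathbf B_S-\mathbf B)\mathbf B_S^{-1}(\mathbf B_S-\mathbf B)\}=\mathrm E\mathbf B_S-\mathbf B=\mathbf H-\mathrm E\mathbf H_S .$$
Given $k\in S$, the mean of $\mathbf K_S$ is at most $f_s\mathbf K+(1-f_s)\boldsymbol x^{(k)}\boldsymbol x^{(k)\top}$. Convexity of the inverse and the Sherman–Morrison formula then give
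$$\mathrm E\operatorname{tr}\mathbf H_S=\mathrm E\sum_{k\in S}\boldsymbol x^{(k)\top}(\mathbf K_S+\lambda\mathbf I)^{-1}\boldsymbol x^{(k)}\ge\sum_k\frac{\|\boldsymbol z_k\|^2}{1+(1-f_s)\|\boldsymbol z_k\|^2/f_s}\ge(1-\delta)\operatorname{tr}\mathbf H .$$
Consequently,
$$\mathrm E\operatorname{tr}\bar{\mathbf H}^2\le\operatorname{tr}(\mathrm E\mathbf H_S)^2+T^{-1}\mathrm E\operatorname{tr}(\mathbf B_S-\mathbf B)^2\le\operatorname{tr}\mathbf H^2+T^{-1}\delta\operatorname{tr}\mathbf H .$$

*Equality.* For the repeated basis, $\mathbf B_S$ is diagonal and each diagonal entry has the law of $\psi$. So (B.1) is an equality. For this design, $b_1=b_n$, $\omega=p/r$, $r_0=r$ and $b_1\varphi=\psi$. Hence the bias terms of (4.2) and (4.1) coincide. ∎

## C. Proofs of Corollary 1 and Proposition 1

### C.1. Proof of Corollary 1

By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. In particular, for all real $t$,
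$$\mathrm Ee^{t(N_{r_0}-h)}\le\exp\{h(e^t-1-t)\}. \tag{C.1}$$
The right side is at most $e^{ht^2}$ for $|t|\le1$, and at most $e^{ht^2/2}$ for $t\le0$.

(i) The variable $x=1/\varphi$ is at least $b_1$, has mean one, and has variance at most $1/h$. By (C.1), $\Pr(x<1/2)\le\Pr(N_{r_0}<h/2)\le e^{-h/8}$. Splitting at $x=1/2$ gives
$$\Delta_2=\mathrm E\frac{(x-1)^2(2x+1)}{x^2}\le\frac8h+\frac{e^{-h/8}}{b_1^2}.$$
We also have $2\Delta_1\le\Delta_2$, $\delta\le\omega/p_s$ and $h\ge p_s/(2\omega)$. The claim now follows from (3.3).

(ii) With $\mathbf A_k$ as in (B.2), put $\mathbf Y=\sum_{k\in S}\mathbf A_k-h\mathbf I$, so that $\mathbf Z_S-\mathbf I=(1-b_1)\mathbf Y/h$. Apply Theorem 1 to the $\mathbf A_k$, and also to the $\mathbf I-\mathbf A_k$, which sum to $(p-r_0)\mathbf I$. This shows that $\mathrm Ee^{t\mathbf Y}\preceq\mathrm Ee^{t(N_{r_0}-h)}\mathbf I$ for all real $t$.

Let $\boldsymbol\Pi$ project onto the eigenvectors of $\mathbf Z_S$ with eigenvalue below $1/2$. Then $\boldsymbol\Pi\preceq e^{-h/4}e^{-\mathbf Y/2}$, and so $\mathrm E\boldsymbol\Pi\preceq e^{-h/8}\mathbf I$. For a fixed unit vector $\boldsymbol v$,
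$$\|(\mathbf Z_S^{-1}-\mathbf I)\boldsymbol v\|\le2\|\mathbf Y\boldsymbol v\|/h+\|\boldsymbol\Pi\boldsymbol v\|/b_1. \tag{C.2}$$

Since $s\mapsto\cosh\sqrt s$ is convex, $\cosh(t\|\mathbf Y\boldsymbol v\|)\le\boldsymbol v^\top\cosh(t\mathbf Y)\boldsymbol v$. Taking $t=\kappa/8$ shows that the first term in (C.2) exceeds $\kappa/2$ with probability at most $2e^{-h\kappa^2/64}$.

If $\boldsymbol\Pi\ne\mathbf 0$, then $\operatorname{tr}(\mathbf H\boldsymbol\Pi)>1/2$, because $\mathbf H\succeq\mathbf I-\mathbf Z_S$. Apply Markov's inequality to $\|\boldsymbol\Pi\boldsymbol v\|^2$ and to $\operatorname{tr}(\mathbf H\boldsymbol\Pi)$. The second term in (C.2) then exceeds $\kappa/2$ with probability at most
$$e^{-h/8}\min\{4(\kappa b_1)^{-2},\ 2\operatorname{tr}\mathbf H\}.$$
Take $\boldsymbol v$ proportional to $\mathbf B^{1/2}\boldsymbol\mu$. Outside these two events, $\|(\mathbf B_S-\mathbf B)\boldsymbol\mu\|\le\kappa(b_n\boldsymbol\mu^\top\mathbf B\boldsymbol\mu)^{1/2}$.

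For the noise, $\mathbf Z_S^{-1}\succeq2\mathbf I-\mathbf Z_S$ gives
$$\operatorname{tr}\mathbf H_S^2\le\operatorname{tr}\mathbf H_S\le\operatorname{tr}\mathbf H+\Big\{\sum_{k\in S}f_s^{-1}\boldsymbol z_k^\top\mathbf B\boldsymbol z_k-\operatorname{tr}(\mathbf B\mathbf H)\Big\}.$$
The summands lie in $[0,\nu/p_s]$, and their sum has mean $\operatorname{tr}(\mathbf B\mathbf H)\le\operatorname{tr}\mathbf H$. Moreover, $\nu\le\omega\operatorname{tr}\mathbf H$. By the scalar Chernoff bound, the term in braces exceeds $\kappa\operatorname{tr}\mathbf H$ with probability at most $\exp\{-\kappa^2p_s/(3\omega)\}$.

For a sufficiently large absolute constant $C$, each of the three failure probabilities is at most $\rho/3$. ∎

### C.2. Proof of Proposition 1

Let $n=q+1$ with $q\to\infty$, and index the coordinates by $0,\dots,q$. Take as columns $q^3$ copies of each of the $2q$ vectors $\boldsymbol e_0\pm\boldsymbol e_j$, for $1\le j\le q$. Then $\mathbf K/p=\operatorname{diag}(1,1/q,\dots,1/q)$ and $a/d_n=2q$.

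Choose $p_s=\lceil C'q\log q\rceil$, with $C'\ge2$ large enough that (1.1) holds. Put $\lambda=p_s/q$ and $\boldsymbol\mu=\boldsymbol e_0$. Then $b_n=1/2$ and $\|\mathbf B\boldsymbol\mu\|=\boldsymbol\mu^\top\mathbf B\boldsymbol\mu=b_1=1/(q+1)$.

Let $n_j$ be the number of sampled columns of the form $\boldsymbol e_0\pm\boldsymbol e_j$, and let $s_j$ be the sum of their signs. The vector $\boldsymbol u=\mathbf B_S\boldsymbol\mu$ solves $(\mathbf K_S+\lambda\mathbf I)\boldsymbol u=\lambda\boldsymbol e_0$. Row $j$ of this system gives $u_j=-s_ju_0/(n_j+\lambda)$. The Cauchy–Schwarz inequality gives $u_0\ge\lambda/(p_s+\lambda)=b_1$.

Because $p_s^2/p\to0$, we may treat the draws as independent, at a vanishing cost in total variation. Then $\sum_js_j^2$ has mean $p_s$ and variance $2p_s(p_s-1)/q$. The Chernoff bound gives $\Pr(\max_jn_j>3\lambda)\le qe^{-\lambda}\to0$. So, with probability tending to one, $\sum_js_j^2\ge p_s/2$ and $\max_jn_j\le3\lambda$. On that event,
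$$\|\mathbf B_S\boldsymbol\mu\|^2\ge b_1^2\Big(1+\frac{q^2}{32p_s}\Big).$$
The first claim follows from $q^2/p_s\to\infty$. The second follows from $b_1^2q^2\ge1/4$ and $\omega b_nb_1\le1$, where the last inequality uses (3.1). ∎
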